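# Robust Routing with Multi-Hop Information in Acyclic Dynamical Flow Networks: The Worst-Case Price of Locality for Time-Average Throughput Is $N/k+O(1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resilience of acyclic dynamical flow networks with one origin and one destination is studied for memoryless routing policies that observe densities $k$ hops downstream and cannot hold flow back. Let $\Delta>0$ be the min-cut capacity minus the inflow, and let $N$ be the number of interior nodes. Every such network is shown to admit smooth $k$-hop policies that keep all densities bounded, and so lose no throughput on time average, under all perturbations up to any prescribed magnitude below $k\Delta/(N+k)$. The designer is allowed to select the nominal flow. For all $k\le N$, an example shows that no $k$-hop policy has resilience above $\Delta/\lfloor N/k\rfloor$. The worst-case factor lost to locality therefore differs from $N/k$ by at most one. On layered networks the same law holds with convergence to a globally attractive equilibrium. The general result follows from a guarantee for arbitrary nominal flows and arbitrary information patterns in which every node sees its own outgoing links. This guarantee reduces to the minimum node residual capacity for one hop, and to $\Delta$ for global information.

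## I. Introduction

A router can only steer flow around a disruption that it detects. Sensing is costly in large infrastructure networks, so it is important to know how much robustness a given range of observation buys.

Como, Savla, Acemoglu, Dahleh and Frazzoli [1], [2] introduced *dynamical flow networks* to study questions of this kind. Each link carries a density that determines its outflow. Each node splits its inflow among its outgoing links according to the densities it observes. An adversary lowers the flow functions, and the *strong resilience* is the least total reduction that causes a loss of throughput. When nodes observe only their outgoing links, the optimal strong resilience is the minimum node residual capacity [2]. It is also indicated in [2] that global information gives the network residual capacity $\Delta$. The scaling of resilience with multi-hop information is left there as a direction for future research.

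This paper determines the worst-case scaling. With $N$ interior nodes and a suitably selected nominal flow, $k$ hops always recover a fraction $k/(N+k)$ of $\Delta$, and on some networks no more than $1/\lfloor N/k\rfloor$. On general acyclic networks we measure throughput by its time average, as in [3]. On layered networks we obtain convergence of the outflow, as required in the arXiv version of [2].

The main work lies in the positive results. The analysis in [2] proceeds node by node, because one-hop dynamics is a cascade of monotone systems. Overlapping multi-hop views destroy that structure. Moreover, flow diverted from a visible bottleneck may return to it along a route that the diverting node cannot see. We handle this with a policy in which downstream nodes react at lower congestion levels than upstream nodes.

Later work on this model attains $\Delta$ with local information by adding *flow control*, which lets a link throttle its outflow [3], [4]. This is in the spirit of back-pressure [5], and the decentralized policy of [6] for queueing networks likewise holds jobs back. Local routing under cascading failures is studied in [7], [8]. For routing alone, we know of no earlier bound that quantifies the value of $k$ hops. Our policy for layered networks uses the logit recursion and the dual convex potential of Markovian traffic assignment [9]–[11]. Its analysis adapts the diffusivity idea of [2] and uses the shifting argument of [12].

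Our contributions are the following:

1. We give an example that limits every $k$-hop policy (Theorem 1).
2. We prove a time-average resilience guarantee for arbitrary information patterns (Theorem 2).
3. We select nominal flows for which this guarantee grows linearly in $k$ and nearly matches the example (Theorem 3).
4. We prove the same law with global convergence on layered networks (Theorem 4).

Section II describes the model. Section III states the bounds on resilience, Section IV treats equilibrium selection, and Section V concludes. The two longer proofs are in Appendices A and B.

We use the following notation. A link $e$ of a directed multigraph $(\mathcal V,\mathcal E)$ has tail $\sigma(e)$ and head $\tau(e)$. The outgoing and incoming links of a node $v$ form the sets $\mathcal E_v^+$ and $\mathcal E_v^-$, and $\mathcal E^+_{\mathcal U}$ is the set of links leaving a node set $\mathcal U$. We write $x(\mathcal A):=\sum_{a\in\mathcal A}x_a$ and $[x]_+:=\max\{x,0\}$. All paths are directed.

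## II. Dynamical flow networks with multi-hop information

A *flow network* $\mathcal N$ is a finite directed multigraph with a flow function $\mu_e:\mathbb R_+\to\mathbb R_+$ on each link. The two assumptions of [2] hold throughout.

**Assumption 1.** The graph is acyclic. It has exactly one node without incoming links (the origin) and exactly one without outgoing links (the destination).

**Assumption 2.** Each $\mu_e$ is continuously differentiable, strictly increasing and bounded, with $\mu_e(0)=0$.

We number the nodes $0,\dots,n$ so that $\sigma(e)<\tau(e)$ for every link. There are $N:=n-1$ *interior* nodes and $m:=|\mathcal E|$ links. The capacity of $e$ is $c_e:=\sup\mu_e$. The min-cut capacity $C(\mathcal N)$ is the minimum of $c(\mathcal E^+_{\mathcal U})$ over the sets $\mathcal U$ that contain $0$ but not $n$. The origin receives a constant inflow $\lambda_0\in(0,C(\mathcal N))$, and
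$$\Delta:=C(\mathcal N)-\lambda_0 .$$

Let $\mathcal F^*$ be the set of origin-destination flows $f^*$ of value $\lambda_0$ with $0\le f^*_e<c_e$. For $f^*\in\mathcal F^*$, put $\rho_e^*:=\mu_e^{-1}(f_e^*)$ and $\lambda_v^*:=f^*(\mathcal E_v^+)$. The *nominal split* at $v$ is a probability vector $(\pi_e)_{e\in\mathcal E_v^+}$ with $f^*_e=\pi_e\lambda^*_v$. It is arbitrary if $\lambda_v^*=0$.

**Definition 1 (Information pattern and routing policy).** An *information pattern* $\mathcal O$ assigns to each node $v<n$ a set of observed links $\mathcal O_v\supseteq\mathcal E_v^+$. In the *$k$-hop pattern*, $\mathcal O_v$ consists of the links whose tail can be reached from $v$ along at most $k-1$ links. An *$\mathcal O$-policy* $\mathcal G$ assigns to each $v<n$ a probability vector $(G_e(\rho))_{e\in\mathcal E_v^+}$. This vector is a locally Lipschitz function of the current densities on $\mathcal O_v$.

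One-hop policies are the distributed policies of [2]. As in [2], a policy may be designed from the unperturbed network and $\lambda_0$, but it does not know the perturbation.

**Definition 2 (Perturbed dynamical flow network).** A *perturbation* is a family of functions $\tilde\mu_e\le\mu_e$ satisfying Assumption 2. Its *magnitude* is $\delta:=\sum_e\delta_e$, where $\delta_e:=\sup(\mu_e-\tilde\mu_e)$. The perturbed dynamics on $\mathbb R_+^{\mathcal E}$ is
$$\dot\rho_e=\lambda_{\sigma(e)}G_e(\rho)-f_e,\qquad f_e:=\tilde\mu_e(\rho_e),\qquad \lambda_v:=f(\mathcal E_v^-)\quad(v>0).\tag{1}$$

The total mass $M:=\rho(\mathcal E)$ satisfies
$$\dot M=\lambda_0-\lambda_n.\tag{2}$$

**Definition 3 (Strong resilience).** A solution of (1) is *fully transferring* if $\lambda_n(t)\to\lambda_0$. It is *fully transferring on average* if $t^{-1}\int_0^t\lambda_n\to\lambda_0$. The strong resilience $\gamma(\mathcal G)$ is the infimum magnitude of the perturbations under which some solution is not fully transferring. Its time-average counterpart is denoted by $\bar\gamma(\mathcal G)$. The suprema of these quantities over $k$-hop policies are $\Gamma_k(\mathcal N)$ and $\bar\Gamma_k(\mathcal N)$.

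The definition covers all initial densities, rather than only the basin of a nominal flow. By (2), bounded solutions are fully transferring on average. Scaling down the links of a minimum cut shows that $\Gamma_k\le\bar\Gamma_k\le\Delta$.

A network is *layered* if its non-destination nodes can be assigned to layers $0,1,2,\dots$ so that the origin is in layer $0$, and every link either ends at $n$ or goes from one layer to the next.

## III. Strong resilience under multi-hop information

We begin with the limit on what $k$ hops can achieve.

**Theorem 1 (Upper bound on the resilience).** *For all $1\le k\le N$, there are a layered network $\mathcal N$ with $N$ interior nodes and an inflow $\lambda_0$ such that*
$$\Gamma_k(\mathcal N)\le\bar\Gamma_k(\mathcal N)\le\frac{\Delta}{\lfloor N/k\rfloor}.$$

*Proof.* Let $p:=\lfloor N/k\rfloor$. Join $0$ to $n$ by $p$ internally disjoint paths, each with at least $k$ interior nodes. Give the last link of each path capacity $1$, and all other links capacity $2$. Take any $\lambda_0\in(0,p)$, so that $\Delta=p-\lambda_0$.

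Fix a $k$-hop policy and an initial density. Only the origin has a routing choice, and it observes none of the last links. Hence the mass $a_i(t)$ sent into path $i$ by time $t$ is the same under all perturbations of the last links. Since $\sum_ia_i(t)=\lambda_0t$, some $i$ has $\limsup a_i(t)/t\ge\lambda_0/p$.

Multiply the last flow function of that path by $q\in(0,\lambda_0/p)$. Then $M(t)\ge a_i(t)-qt$, so $\limsup M(t)/t>0$. By (2), the solution is not fully transferring on average. The magnitude $1-q$ tends to $\Delta/p$ as $q\uparrow\lambda_0/p$. ∎

This proof applies unchanged to time-varying policies and to policies with memory.

To state the positive result, define the *residual capacity* of a set $\mathcal U\subseteq\mathcal V\setminus\{n\}$ with respect to $f^*\in\mathcal F^*$ as
$$r(\mathcal U):=\sum\nolimits_{e\in\mathcal E^+_{\mathcal U}}(c_e-f_e^*).$$

**Definition 4 (Hidden residual capacity).** A set $\mathcal U$ of interior nodes is *hidden* if there is a path with nodes $u,v_1,\dots,v_l$, where $l\ge1$, such that $v_1,\dots,v_l\in\mathcal U$ and $\mathcal E^+_{v_l}\not\subseteq\mathcal O_u$. The *hidden residual capacity* is
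$$R(\mathcal N,f^*,\mathcal O):=\min\Big\{\Delta,\ \min_{\mathcal U\text{ hidden}}r(\mathcal U)\Big\}.$$

In words, a node can send flow into a hidden set without seeing every link at which that flow might be stopped. A set of interior nodes that contains a hidden set is itself hidden.

**Theorem 2 (Resilience for arbitrary information patterns).** *Let $f^*\in\mathcal F^*$, let $\mathcal O$ be an information pattern, and let $0\le d<R(\mathcal N,f^*,\mathcal O)$. There is a $C^\infty$ $\mathcal O$-policy $\mathcal G$ such that:*

*(i) $\rho^*$ is a locally asymptotically stable equilibrium of the unperturbed network;*

*(ii) under every perturbation of magnitude at most $d$, every solution of (1) is bounded.*

*In particular, $\bar\gamma(\mathcal G)\ge d$. Statement (ii) remains true if continuous inputs $\xi_v(t)\ge0$ tending to zero are added to the inflows of the interior nodes.*

*Proof.* See Appendix A. ∎

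The two extreme patterns recover the two values in [2]. With global information no set is hidden, so $R=\Delta$. With one hop every nonempty set of interior nodes is hidden, and $r(\mathcal U)\ge r(\{\max\mathcal U\})$. Moreover, $\min_{v<n}r(\{v\})\le\Delta\le r(\{0\})$. Hence $R=\min_{v<n}r(\{v\})$, the minimum node residual capacity. In between, we have the following property:
$$\text{in the }k\text{-hop pattern, every hidden set has at least }k\text{ nodes.}\tag{3}$$

**Example 1.** Take a trunk $0\to1\to\dots\to N$ whose links have capacity $3N$. Add an exit of capacity $2$ from each interior node to the destination. Let $\lambda_0=N$, and let $f^*$ send one unit through each exit. Then $\Delta=N$, while the minimum node residual capacity is $1$.

Every set of interior nodes has $r(\mathcal U)\ge|\mathcal U|$. For $k\le N$, the last $k$ interior nodes form a hidden set of the $k$-hop pattern with $r(\mathcal U)=k$. By (3), the hidden residual capacity is exactly $k$.

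## IV. Robust equilibrium selection

### A. Reserving capacity at all nodes

In view of (3), we want every node to contribute its own reserve to the residual capacity of each set containing it. A node with little capacity downstream cannot do so. The next lemma shows that such nodes can be discarded at no cost beyond their own share of $\Delta$.

We use the following form of the max-flow min-cut theorem [13]:

**(MF)** Given supplies $a_v\ge0$ at the non-sink nodes, there is a flow $h$ carrying them to the sink with $h_e<c_e$ on all links, provided that $a(\mathcal U)<c(\mathcal E_{\mathcal U}^+)$ for every set $\mathcal U$ of non-sink nodes with $a(\mathcal U)>0$.

**Lemma 1 (Simultaneous reserves).** *Let $s_v\ge0$, for $0\le v<n$, satisfy $\sum_vs_v<\Delta$. There is a node set $\mathcal W\supseteq\{0,n\}$ whose induced subnetwork $\mathcal N'$ satisfies Assumption 1 and has $C(\mathcal N')-\lambda_0>s_0$. Moreover, $\mathcal N'$ carries a flow $f^*$ of value $\lambda_0$ with $0<f_e^*<c_e$ on all its links, whose residual capacities in $\mathcal N'$ satisfy*
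$$r(\mathcal U)\ge s(\mathcal U)\qquad\text{for all }\mathcal U\subseteq\mathcal W\setminus\{n\}.$$

*Proof.* Let $c_{\mathcal W}(\mathcal U)$ be the total capacity of the links from $\mathcal U$ to $\mathcal W\setminus\mathcal U$. Choose $\mathcal W\supseteq\{0,n\}$ minimal under inclusion such that
$$c_{\mathcal W}(\mathcal U)>\lambda_0+s(\mathcal U)\qquad\text{whenever }0\in\mathcal U\subseteq\mathcal W\setminus\{n\}.\tag{4}$$
Such a set exists because $\mathcal V$ satisfies (4).

We claim that $c_{\mathcal W}(\mathcal X)>s(\mathcal X)$ for every nonempty $\mathcal X\subseteq\mathcal W\setminus\{0,n\}$. If this failed for some $\mathcal X$, every $\mathcal U$ with $0\in\mathcal U\subseteq\mathcal W\setminus(\mathcal X\cup\{n\})$ would satisfy
$$c_{\mathcal W\setminus\mathcal X}(\mathcal U)\ge c_{\mathcal W}(\mathcal U\cup\mathcal X)-c_{\mathcal W}(\mathcal X)>\lambda_0+s(\mathcal U),$$
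contrary to minimality.

In particular, every node of $\mathcal N'$ other than $n$ has an outgoing link. Every interior node also has an incoming link, since otherwise deleting it would preserve (4). Thus Assumption 1 holds.

By (4), the claim and (MF), $\mathcal N'$ carries a flow $h<c$ with supply $\lambda_0+s_0$ at the origin and supply $s_v$ at each interior node. A path decomposition gives $h=f+g$, where $f$ is an origin-destination flow of value $\lambda_0$ and $g$ has supplies $s_v$.

Every link of $\mathcal N'$ lies on an origin-destination path. So, ignoring capacities, there is a flow $f^\circ$ of value $\lambda_0$ that is positive on every link. Choose $t\in(0,1)$ with $tf^\circ<c-h$, and put $f^*:=(1-t)f+tf^\circ$. Then $f^*>0$ and $c-f^*>g$. Hence $r(\mathcal U)\ge g(\mathcal E_{\mathcal U}^+)\ge s(\mathcal U)$. ∎

**Remark 1.** A $k$-hop policy for $\mathcal N'$ extends to one for $\mathcal N$. Nodes in $\mathcal W$ send nothing out of $\mathcal W$, and the other nodes split their inflow evenly. By induction along the node order, the densities on all links outside $\mathcal N'$ tend to zero, under any perturbation. These links therefore act on $\mathcal N'$ only through vanishing inputs $\xi_v(t)\ge0$.

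### B. The price of locality

**Theorem 3 (General networks).** *Every network with $N$ interior nodes satisfies, for every $k\ge1$,*
$$\bar\Gamma_k(\mathcal N)\ge\frac{k}{N+k}\,\Delta .$$
*More precisely, for every $d\ge0$ below this bound, some $C^\infty$ $k$-hop policy keeps all solutions bounded under all perturbations of magnitude at most $d$.*

*Proof.* Apply Lemma 1 with $s_0=d$ and $s_v=d/k$ at the interior nodes. These reserves sum to $d(N+k)/k<\Delta$. By (3), the hidden residual capacity of $\mathcal N'$ in its $k$-hop pattern is at least $d$. The same argument applies to a slightly larger value of $d$, so we may assume that it exceeds $d$. Now apply Theorem 2 and Remark 1. ∎

**Theorem 4 (Layered networks).** *Every layered network with $N$ interior nodes satisfies, for every $k\ge1$,*
$$\Gamma_k(\mathcal N)\ge\frac{\Delta}{\lfloor N/k\rfloor+1}.$$
*More precisely, for every $d\ge0$ below this bound, there is a $C^\infty$ $k$-hop policy for which (1) has a globally attractive equilibrium under every perturbation of magnitude at most $d$.*

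*Proof.* See Appendix B. ∎

Combining these results with Theorem 1 gives the scaling law.

**Corollary 1 (Price of $k$-hop information).** *Let $1\le k\le N$. With suprema taken over networks with $N$ interior nodes and over inflows $\lambda_0\in(0,C(\mathcal N))$,*
$$\Big\lfloor\frac Nk\Big\rfloor\le\sup\frac{\Delta}{\bar\Gamma_k}\le\frac Nk+1,\qquad\qquad \Big\lfloor\frac Nk\Big\rfloor\le\sup_{\text{layered}}\frac{\Delta}{\Gamma_k}\le\Big\lfloor\frac Nk\Big\rfloor+1 .$$

Thus a horizon proportional to the size of the network is necessary and sufficient to guarantee a fixed fraction of $\Delta$ on time average. Because Theorem 1 also covers policies with memory, the same bounds hold if memory is allowed.

## V. Conclusion

For acyclic networks with one origin and one destination, we showed that $k$-hop routing loses a worst-case factor of $N/k$, up to an additive one, in resilience of the time-average throughput. On layered networks this holds with global convergence.

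Several questions remain open. On non-layered networks we proved boundedness, but not convergence of the outflow. The thresholds in Appendix A are very large and give no useful bound on queue lengths. Finally, the hidden residual capacity is a guarantee, and we do not claim that it is optimal for each individual network.

## Appendix A. Proof of Theorem 2

We construct a policy whose reaction thresholds decrease along the node order. In a congested state, we then find an index $J$ and a congestion level with two properties. Nodes from $J$ on avoid that level of congestion whenever they can. Nodes before $J$ give every uncongested route at least its nominal share. This forces an excess outflow, up to the derivative of a bounded correction term. An averaging argument handles the times at which some density is near the relevant levels.

### A. The policy

Write $R:=R(\mathcal N,f^*,\mathcal O)$, and put
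$$\varepsilon:=(R-d)/3,\qquad \Lambda:=\lambda_0+1+c(\mathcal E),\qquad A:=m\Lambda+\lambda_0 .$$
Choose $K\ge2$ with $K>\max_e\rho_e^*$ and $\sum_e(c_e-\mu_e(K))\le\varepsilon$. Choose an integer $D\ge nm(A+2\varepsilon)/\varepsilon$. The threshold of node $v<n$ is
$$L_v:=K\,4^{D(n-1-v)}.$$

For $e\in\mathcal E_v^+$, define the congestion that $v$ sees along $e$ by
$$b_e(\rho):=\min_{P}\ \max_{i\in P\cap\mathcal O_v}\rho_i,$$
where $P$ ranges over the paths to $n$ whose first link is $e$. Let $\beta_v:=\min_{e\in\mathcal E_v^+}b_e$. With sums running over $\mathcal E_v^+$, put
$$\varphi_e:=\Big[1-\big[b_e-\max\{L_v+1,\beta_v\}\big]_+\Big]_+,\qquad \hat G_e:=\pi_e\varphi_e+\Big(1-\sum_i\pi_i\varphi_i\Big)\frac{\varphi_e}{\sum_i\varphi_i}.$$
A link attaining $\beta_v$ has $\varphi_e=1$. So $\hat G$ is a continuous probability vector that depends only on the densities on $\mathcal O_v$.

Let $G_e(\rho)$ be the average of $\hat G_e(\rho+y)$ with respect to a $C^\infty$ probability density for $y$ supported in $[0,1]^{\mathcal O_v}$. This defines a $C^\infty$ $\mathcal O$-policy. The shift by $y$ raises each of $b_e$ and $\beta_v$ by an amount in $[0,1]$. Hence:

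**(a)** if $b_e\le L_v$, then $G_e\ge\pi_e$;

**(b)** if $b_e\ge\max\{L_v,\beta_v\}+2$, then $G_e=0$.

By (a), $G=\pi$ near $\rho^*$. There the unperturbed dynamics is a cascade of asymptotically stable scalar systems with equilibrium $\rho^*$. This proves (i).

For (ii), fix a perturbation of magnitude $\delta\le d$, vanishing inputs $\xi_v$, and a solution. Put
$$\kappa:=\min\{\varepsilon,\ \min_e\tilde\mu_e(K)\}>0 .$$
After a time shift, we may assume that $\sum_v\xi_v\le\min\{1,\kappa/4\}$ at all times. Then
$$|\dot\rho_e|\le\Lambda,\qquad \dot M\le\lambda_0+\kappa/4-\lambda_n.\tag{5}$$

### B. The correction term

Consider levels $\theta_0,\dots,\theta_{n-1}$, to be chosen later, such that
$$\theta_j\ge L_j\quad(0\le j<n),\qquad 2\theta_j\le L_{j-1}\quad(1\le j<n).\tag{6}$$
They decrease with $j$. For a state $\rho$ and an index $j$, we make the following definitions.

- The set of *heavy* links is $\mathcal H_j:=\{e:\rho_e>2\theta_j\}$.
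- The set $\mathcal B_j$ of *blocked* nodes consists of the nodes $v<n$ from which every path to $n$ meets $\mathcal H_j$.
- A link $e$ is *$j$-open* if $e\notin\mathcal H_j$ and $\tau(e)\notin\mathcal B_j$.
- A link $e$ is *$j$-deceptive* if it is not $j$-open, but it is the first link of a path to $n$ that avoids $\mathcal H_j\cap\mathcal O_{\sigma(e)}$.

The sets $\mathcal H_j$ and $\mathcal B_j$ increase with $j$. A node in $\mathcal B_j$ has no $j$-open outgoing link.

**Lemma 2 (Choice of the index).** *There is a least $J=J(\rho)\in\{0,\dots,n-1\}$ such that no $J$-deceptive link has tail at least $J$. If $J\ge1$, then $\mathcal U:=\{v\in\mathcal B_J:v\ge J\}$ is hidden.*

*Proof.* Let $e$ be $j$-deceptive with tail $u$, and let $P$ be a path as in the definition. Since $e\in\mathcal O_u$, we have $e\notin\mathcal H_j$, and hence $\tau(e)\in\mathcal B_j$. So $P$ meets $\mathcal H_j$, and its first link $e'$ in $\mathcal H_j$ is not in $\mathcal O_u$. Blocked nodes have no open outgoing links, so all nodes of $P$ from $\tau(e)$ to $\sigma(e')$ lie in $\mathcal B_j$. Therefore $\{v\in\mathcal B_j:v>u\}$ is hidden.

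This is impossible for $u=n-1$, so $J$ exists. If $J\ge1$, some $(J-1)$-deceptive link has tail $u\ge J-1$. Then $\mathcal U$ contains the hidden set $\{v\in\mathcal B_{J-1}:v>u\}$. ∎

Call $\rho$ *regular* if no density lies in $[\theta_j,2\theta_j]$ for any $j\le J(\rho)$. The regular states form an open set, on which $J$ and $\mathcal H_0,\dots,\mathcal H_J$ are locally constant.

At a regular state, write $\mathcal H:=\mathcal H_J$ and $\mathcal B:=\mathcal B_J$, and let $\mathcal A$ be the set of $J$-open links. Define weights $\alpha_v\in[0,1]$ backward along the node order:
$$\alpha_v:=\begin{cases}0&v\in\mathcal B,\\ 1&v\notin\mathcal B,\ v\ge J,\\ \sum_{e\in\mathcal A\cap\mathcal E_v^+}\pi_e\alpha_{\tau(e)}&v\notin\mathcal B,\ v<J.\end{cases}$$
The correction term is
$$\Phi(\rho):=\sum\nolimits_{e\in\mathcal A}\alpha_{\tau(e)}\rho_e .$$

**Lemma 3 (Excess outflow).** *At every time at which $\rho$ is regular and $\mathcal H_0\neq\emptyset$,*
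$$\dot\Phi+\lambda_n-\lambda_0\ge\begin{cases}\kappa&\text{if }J=0,\\ 2\varepsilon&\text{if }J\ge1.\end{cases}$$

*Proof.* We first show that, for every $v<n$,
$$\sum_{e\in\mathcal A\cap\mathcal E_v^+}G_e\,\alpha_{\tau(e)}\ \ge\ \alpha_v\ \ge\sum_{e\in\mathcal A\cap\mathcal E_v^+}\pi_e\,\alpha_{\tau(e)}.\tag{7}$$
For $v\in\mathcal B$, all three terms vanish. For the other nodes, note that an open link starts a path to $n$ that avoids $\mathcal H$. By regularity, such a link has $b_e<\theta_J$.

If $v\notin\mathcal B$ and $v<J$, then $\theta_J\le L_v$ by (6). So (7) follows from (a) and the definition of $\alpha_v$.

If $v\notin\mathcal B$ and $v\ge J$, then $v$ has an open outgoing link, so $\max\{L_v,\beta_v\}\le\theta_J$. A non-open link $e\in\mathcal E_v^+$ is not deceptive, so $b_e>2\theta_J\ge\theta_J+2$. By (b), $G_e=0$. The heads of the open links of $v$ have weight $1$, and (7) follows.

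Multiply the first inequality of (7) by $\lambda_v$ and sum over $v<n$. Since $\alpha_n=1$, equation (1) gives
$$\dot\Phi+\lambda_n\ge\sum_{v\le n}\alpha_v\lambda_v-\sum_{e\in\mathcal A}\alpha_{\tau(e)}f_e\ge\alpha_0\lambda_0+\sum_{e\in\mathcal H}\alpha_{\tau(e)}f_e.\tag{8}$$
Here we used $\xi_v\ge0$, and the fact that links outside $\mathcal A\cup\mathcal H$ have heads of weight $0$.

Similarly, conservation of $f^*$ and the second inequality of (7) give
$$\alpha_0\lambda_0+\sum_{e\in\mathcal H}\alpha_{\tau(e)}f^*_e=\lambda_0+\sum_{v<n}\alpha_v\lambda_v^*-\sum_{e\in\mathcal A}\alpha_{\tau(e)}f_e^*\ge\lambda_0.\tag{9}$$
Heavy links have $f_e\ge\mu_e(K)-\delta_e$. Hence
$$\sum\nolimits_{e\in\mathcal H}(c_e-f_e)\le d+\varepsilon=R-2\varepsilon.\tag{10}$$

*Case $J\ge1$.* Let $\mathcal U$ be the hidden set of Lemma 2. A link leaving $\mathcal U$ has an unblocked head larger than $J$. It is therefore heavy, and its head has weight $1$. By (8)–(10),
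$$\dot\Phi+\lambda_n-\lambda_0\ge\sum_{e\in\mathcal H}\alpha_{\tau(e)}(f_e-f^*_e)\ge r(\mathcal U)-(R-2\varepsilon)\ge2\varepsilon .$$

*Case $J=0$ and $0\in\mathcal B$.* The links leaving $\mathcal B$ form an origin-destination cut. They are heavy, and their heads have weight $1$. By (8) and (10), $\dot\Phi+\lambda_n\ge C(\mathcal N)-R+2\varepsilon\ge\lambda_0+2\varepsilon$.

*Case $J=0$ and $0\notin\mathcal B$.* Here $\alpha_0=1$. A heavy link with the largest tail has an unblocked head, which has weight $1$. That link contributes at least $\tilde\mu_e(K)\ge\kappa$ to (8). ∎

The correction term is useful because its Lipschitz constant does not depend on the levels.

**Lemma 4 (Extension of the correction term).** *$\Phi$ extends to a function $\mathbb R_+^{\mathcal E}\to[0,m\theta_0]$ that is $m$-Lipschitz in the maximum norm.*

*Proof.* At a regular state, $0\le\Phi\le m\theta_J$. Let $\rho$ and $\rho'$ be regular, with indices $J$ and $J'$.

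Suppose first that $\mathcal H_j(\rho)=\mathcal H_j(\rho')$ for all $j\le\min\{J,J'\}$. Then $J=J'$, and $\Phi$ is given at both states by the same linear form, with coefficients in $[0,1]$.

Otherwise, the heavy sets differ for some $j\le\min\{J,J'\}$. Regularity then gives $\|\rho-\rho'\|_\infty\ge\theta_j$, while both values of $\Phi$ lie in $[0,m\theta_j]$.

In both cases, $|\Phi(\rho)-\Phi(\rho')|\le m\|\rho-\rho'\|_\infty$. Extend $\Phi$ by McShane's formula [14], $\inf_{\rho'\text{ regular}}\{\Phi(\rho')+m\|\rho-\rho'\|_\infty\}$, and truncate at $m\theta_0$. ∎

### C. Choice of the levels

Choose an integer $D_0\ge2m(A+\kappa)/\kappa$, and put $\Theta:=4^{D_0}L_0$ and $T:=4m\Theta/\kappa$. These constants depend on the perturbation, but the policy does not use them. We claim that
$$M(t)>m(\Theta+\Lambda T)\quad\Longrightarrow\quad M(t+T)\le M(t).\tag{11}$$
Since $\dot M$ is bounded, (11) implies that $M$ is bounded, which proves (ii).

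Assume the left side of (11). By (5), some density exceeds $\Theta$ throughout $I:=[t,t+T]$. We now choose the levels for this interval.

The $D_0$ bands $[4^iL_0,\,2\cdot4^iL_0]$, for $0\le i<D_0$, are disjoint. Hence for one of them, denoted $[\theta_0,2\theta_0]$, the set $I_0\subseteq I$ of times at which some density lies in the band has measure $|I_0|\le mT/D_0$. Since $2\theta_0<\Theta$, we have $\mathcal H_0\ne\emptyset$ throughout $I$.

Whether $J=0$ depends only on the state and on $\theta_0$. So we may define $I_1$ as the set of times in $I\setminus I_0$ at which $J\ne0$. For each $j\ge1$, choose $\theta_j\in\{4^iL_j:0\le i<D\}$ so that the times in $I_1$ at which some density lies in $[\theta_j,2\theta_j]$ have measure at most $m|I_1|/D$. These levels satisfy (6). The state is regular on $I\setminus(I_0\cup I_1)$, and on all of $I_1$ except for a set of measure at most $nm|I_1|/D$.

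By Lemma 4 and (5), $\Phi(\rho(\cdot))$ is Lipschitz, and $\dot\Phi+\lambda_n-\lambda_0\ge-A$ almost everywhere. By Lemma 3 and the choice of $D$, the integral of this quantity over $I_1$ is at least
$$2\varepsilon|I_1|-(A+2\varepsilon)\frac{nm|I_1|}{D}\ge\varepsilon|I_1|\ge\kappa|I_1| .$$
Using Lemma 3 on $I\setminus(I_0\cup I_1)$ as well, we obtain
$$\int_I(\dot\Phi+\lambda_n-\lambda_0)\ge\kappa(T-|I_0|)-A|I_0|\ge\frac{\kappa T}2 .$$
Since $0\le\Phi\le m\Theta=\kappa T/4$, it follows that $\int_I(\lambda_n-\lambda_0)\ge\kappa T/4$. Together with (5), this gives (11). ∎

## Appendix B. Proof of Theorem 4

We cut the network into slabs of at most $k$ layers and use a logit policy within each slab. A convex Lyapunov function shows that a slab converges whenever it can carry its limiting inflows. A diffusivity estimate then shows that the next slab can carry the resulting outflows.

### A. The policy

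Among the $k$ residue classes of layers modulo $k$, choose one containing at most $\lfloor N/k\rfloor$ interior nodes. Call these nodes and the origin *gates*. Fix $s$ with $d<s<\Delta/(\lfloor N/k\rfloor+1)$. Apply Lemma 1 with reserve $s$ at the gates and $0$ elsewhere.

By Remark 1, we may work in $\mathcal N'$ with vanishing additional inputs. This network is layered, it has $f^*>0$, and
$$r(\mathcal U)\ge s\qquad\text{for every set }\mathcal U\not\ni n\text{ that contains a gate.}\tag{12}$$

A *slab* consists of a layer of gates and all subsequent layers before the next layer of gates. Its links are those whose tails it contains.

Choose $\omega\in(0,1]$ so small that $\omega':=\omega\sum_e\rho_e^*f_e^*<s-d$. Put $w_e:=\omega\,(4m^2)^{-\sigma(e)}$. Backward along the node order, define
$$Z_v(\rho):=\sum_{e\in\mathcal E_v^+}\pi_e\exp(-w_e\rho_e)\,\hat Z_{\tau(e)}(\rho),\qquad G_e:=\frac{\pi_e\exp(-w_e\rho_e)\,\hat Z_{\tau(e)}}{Z_{\sigma(e)}}.$$
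Here $\hat Z_v:=1$ if $v$ is a gate or the destination, and $\hat Z_v:=Z_v$ otherwise. Note that $0<Z_v\le\hat Z_v\le1$.

The split at a node depends only on the links of its slab that are reachable from it. So this is a $C^\infty$ $k$-hop policy. Fix a perturbation of magnitude $\delta\le d$, and let $\tilde c_e:=\sup\tilde\mu_e\ge c_e-\delta_e$.

### B. A single slab

**Lemma 5 (Convergence of a slab).** *Suppose that the inflow at each gate $v$ of a slab converges to some $\bar\lambda_v>0$. Suppose also that some flow $h$ with $h_e<\tilde c_e$ carries the supplies $\bar\lambda_v$ out of the slab. Then the densities of the slab converge to a positive vector $\bar\rho$, which is determined by $\bar\lambda$ and $\tilde\mu$. This vector is an equilibrium of the slab for the constant inflows $\bar\lambda_v$.*

*Proof.* Let $F(\rho)$ be the static flow obtained by routing the supplies $\bar\lambda_v$ through the slab with the splits $G(\rho)$. It is positive on every link. With sums over the links and gates of the slab, define
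$$\Psi(\rho):=\sum_ew_e\int_0^{\rho_e}\tilde\mu_e(u)\,du+\sum_v\bar\lambda_v\log Z_v(\rho).$$

Give each path $P$ from a gate $v$ out of the slab the weight $\prod_{e\in P}\pi_e\exp(-w_e\rho_e)$. Then $Z_v$ is the sum of these weights, and $\prod_{e\in P}G_e$ is the weight of $P$ divided by $Z_v$. Hence $\Psi$ is strictly convex, and
$$\partial\Psi/\partial\rho_e=w_ex_e,\qquad x_e:=\tilde\mu_e(\rho_e)-F_e(\rho).$$

Decompose $h$ into paths, and bound $Z_v$ from below by the weight of each path in turn. This gives
$$\sum_v\bar\lambda_v\log Z_v\ge\sum_eh_e(\log\pi_e-w_e\rho_e).$$
Since $h_e<\tilde c_e$, the sublevel sets of $\Psi$ are compact, and $\Psi$ has a unique minimizer $\bar\rho$. It is positive, because $x_e<0$ when $\rho_e=0$. Therefore $x(\bar\rho)=0$, and $\bar\rho$ is an equilibrium.

Write $i\to e$ if $i$ is a link of the slab with $\tau(i)=\sigma(e)$. As $t\to\infty$, the dynamics reads
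$$\dot\rho_e=-x_e+G_e\sum_{i\to e}x_i+o(1).$$
Put $y_e:=\sqrt{w_e}\,x_e$. The vector $x$ is bounded, and $\sqrt{w_e/w_i}\le1/(2m)$ whenever $i\to e$. Hence
$$\dot\Psi\le-\|y\|_2^2+\frac{\|y\|_1^2}{2m}+o(1)\le-\frac12\|y\|_2^2+o(1)\le-\frac12\|\nabla\Psi\|_2^2+o(1).$$

For $\nu>0$, let the set $\{\Psi\le\Psi(\bar\rho)+\nu\}$ lie within distance $Q$ of $\bar\rho$. By convexity along rays from $\bar\rho$, we have $\|\nabla\Psi\|_2\ge\nu/Q$ wherever $\Psi\ge\Psi(\bar\rho)+\nu$. So the solution eventually enters this sublevel set and stays in it. As $\nu$ is arbitrary, $\rho(t)\to\bar\rho$. ∎

### C. Induction over the slabs

Let $\mathcal X$ be the node set of the first few slabs. Suppose that their densities converge to a positive equilibrium $\bar\rho$, with link flows $\bar f$ and node inflows $\bar\lambda$. Put $\delta_{\mathcal X}:=\sum_{\sigma(e)\in\mathcal X}\delta_e$.

**Lemma 6 (Diffusivity across slabs).** *The limiting flows satisfy*
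$$\sum\nolimits_{e\in\mathcal E^+_{\mathcal X}}[\bar f_e-f_e^*]_+\le\delta_{\mathcal X}+\omega'.$$

*Proof.* Evaluate $Z$ and $\hat Z$ at $\bar\rho$. For a link $e$ with tail $v\in\mathcal X$, put
$$a_e:=\frac{\bar f_e}{\hat Z_{\tau(e)}}=\pi_e\exp(-w_e\bar\rho_e)\frac{\bar\lambda_v}{Z_v},\qquad z_e:=[f_e^*-a_e]_+ .$$
Since $Z_v\le\hat Z_v$, we have $\bar\lambda_v/Z_v\ge a(\mathcal E_v^-)$ for $v>0$, and $\bar\lambda_0/Z_0\ge\lambda_0$. In both cases,
$$\bar\lambda_v/Z_v\ge\lambda_v^*-z(\mathcal E_v^-).$$

If $\bar\rho_e\ge\rho_e^*$, then $a_e\ge\bar f_e\ge f_e^*-\delta_e$. Otherwise, $1-\omega\rho_e^*\le\exp(-w_e\bar\rho_e)\le1$. In either case,
$$z_e\le\pi_e\,z(\mathcal E_v^-)+\delta_e+\omega\rho_e^*f_e^* .$$
Sum over the links with tail in $\mathcal X$. No link enters $\mathcal X$ from outside, so the terms of the internal links cancel, and $z(\mathcal E^+_{\mathcal X})\le\delta_{\mathcal X}+\omega'$.

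The links leaving $\mathcal X$ end at gates or at $n$, so $a_e=\bar f_e$ on them. Both $\bar f$ and $f^*$ sum to $\lambda_0$ over these links. The total excess of $\bar f$ over $f^*$ therefore equals its total deficit $z(\mathcal E^+_{\mathcal X})$. ∎

The inflows at the gates of the next slab converge to positive limits $\bar\lambda_v$. Let $\mathcal U$ be a subset of that slab whose set of gates $\mathcal U_0$ is nonempty. Every link entering $\mathcal U_0$ comes from $\mathcal X$, so $\lambda^*(\mathcal U_0)\le f^*(\mathcal E^+_{\mathcal U})$. Lemma 6 and (12) give
$$\bar\lambda(\mathcal U_0)\le f^*(\mathcal E^+_{\mathcal U})+\delta_{\mathcal X}+\omega'\le c(\mathcal E^+_{\mathcal U})-s+\delta_{\mathcal X}+\omega'\le\tilde c(\mathcal E^+_{\mathcal U})-s+\delta+\omega'<\tilde c(\mathcal E^+_{\mathcal U}).$$
The same inequalities hold for the first slab, with $\mathcal X=\emptyset$ and $\bar\lambda_0=\lambda_0$.

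Apply (MF) to the slab, with all nodes outside it merged into one sink. This provides the flow $h$ required by Lemma 5. By induction, all slabs converge to an equilibrium that does not depend on the initial densities. At that equilibrium, $\lambda_n=\lambda_0$ by (2). ∎

## References

[1] G. Como, K. Savla, D. Acemoglu, M. A. Dahleh, and E. Frazzoli, "Robust distributed routing in dynamical flow networks – Part I: Locally responsive policies and weak resilience," arXiv:1102.1107, 2011. Journal version: *IEEE Trans. Automatic Control*, vol. 58, no. 2, pp. 317–332, 2013.

[2] G. Como, K. Savla, D. Acemoglu, M. A. Dahleh, and E. Frazzoli, "Robust distributed routing in dynamical flow networks – Part II: Strong resilience, equilibrium selection and cascaded failures," arXiv:1103.4893, 2011. Journal version: *IEEE Trans. Automatic Control*, vol. 58, no. 2, pp. 333–348, 2013.

[3] G. Como, E. Lovisari, and K. Savla, "Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing," *IEEE Trans. Control of Network Systems*, vol. 2, no. 1, pp. 57–67, 2015.

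[4] G. Como, "On resilient control of dynamical flow networks," arXiv:1701.03614, 2017.

[5] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, vol. 37, no. 12, pp. 1936–1948, 1992.

[6] Q. Xie and L. Jin, "Stabilizing queuing networks with model data-independent control," arXiv:2011.11788, 2020.

[7] K. Savla, G. Como, and M. A. Dahleh, "Robust network routing under cascading failures," *IEEE Trans. Network Science and Engineering*, vol. 1, no. 1, pp. 53–66, 2014.

[8] A. Y. Yazıcıoğlu, M. Roozbehani, and M. A. Dahleh, "Resilience of locally routed network flows: More capacity is not always better," arXiv:1608.04155, 2016.

[9] R. B. Dial, "A probabilistic multipath traffic assignment model which obviates path enumeration," *Transportation Research*, vol. 5, pp. 83–111, 1971.

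[10] J.-B. Baillon and R. Cominetti, "Markovian traffic equilibrium," *Mathematical Programming*, vol. 111, pp. 33–56, 2008.

[11] R. Cominetti and C. Guzmán, "Network congestion control with Markovian multipath routing," arXiv:1107.2900, 2011.

[12] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *Journal of the ACM*, vol. 41, no. 1, pp. 153–180, 1994.

[13] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[14] E. J. McShane, "Extension of range of functions," *Bulletin of the American Mathematical Society*, vol. 40, pp. 837–842, 1934.
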